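# Replicates Can Replace the Noise Model in Asymptotically Bayes Optimal Multiple Testing under Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on asymptotic Bayes optimality under sparsity (ABOS) shows that a multiple testing procedure needs to know very little about the prior, provided it knows the likelihood. We determine when the likelihood can be dropped as well. Each of $m$ units supplies $n=O(\log m)$ replicates from its own unknown density, and we test which means are zero. The densities may be skewed, heavy-tailed and different from unit to unit. We assume only that their variances are bounded and that the curvature of their logarithms is bounded below. The benchmark is the Bayes oracle, which knows the whole hierarchical model and uses all $n$ replicates. Under polynomial sparsity, we prove that one procedure can be ABOS for all such models if and only if $n\to\infty$, however slowly. This covers the regime $n\asymp\log m$, which lies beyond the known guarantees for normal and bootstrap calibration. For fixed $n$, we find a sharp phase transition among models in which the oracle's false discoveries stay negligible when its cutoff is relaxed. The oracle risk is attainable if the number of signals is polynomially larger than $m^{1/(n+1)}$. If it is polynomially smaller, no procedure guarantees even a constant multiple of that risk.

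## 1 Introduction

Bogdan et al. (2011) call a multiple testing procedure asymptotically Bayes optimal under sparsity (ABOS) if its Bayes risk is asymptotically that of an oracle who knows the two-groups model. Much subsequent research asks how little of that model one needs to know. The two-groups prior can be replaced by a global–local prior (Ghosh & Chakrabarti, 2017), or by a normal prior if decisions are based on relative belief (Liang et al., 2026). Anonymous (2026), the starting point of this paper, shows that almost any scale family of priors will do. That paper also treats the regime of Frommlet & Bogdan (2013), in which each test has $n\asymp\log m$ replicates, and asks what can be achieved in nonparametric settings.

These results keep the Gaussian likelihood, and the central limit theorem does not justify it. When $n\asymp\log m$, the decisions are made in the large deviation range of the sample mean. If Gaussian noise is replaced by logistic noise of the same variance, the risk ratio of the relative belief procedure tends to infinity (Remark 3.5). Estimating one common error density does not solve the general problem either. Units may have different error densities, and a vanishing fraction of outlier-prone nulls can look like the signals.

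We ask whether the Bayes oracle can be matched without a noise model, and obtain three results.

1. If $n\to\infty$ at any rate up to $\log m$, an explicit procedure is ABOS uniformly over a nonparametric class of null and nonnull populations (Theorem 3.10). It needs no symmetry, no moments beyond the second, no margin condition and no knowledge of the sparsity.
2. The condition $n\to\infty$ is necessary. For every fixed $n$, there are two models with the same distribution of the data and substantially different oracles (Theorem 4.1).
3. For fixed $n$, consider models whose oracle makes few false discoveries even with a relaxed cutoff, as the Gaussian oracle does. With a proportion $m^{-\beta}$ of signals, the ABOS property is attainable if $\beta<n/(n+1)$ and unattainable if $\beta>n/(n+1)$ (Theorems 4.5 and 4.6). For example, two replicates suffice when the number of signals exceeds $m^{1/3+\epsilon}$.

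The procedures divide a held-out replicate by the mean of the others. Given those others, the ratio has mean exactly zero for a null and mean close to one for a signal. It therefore acts as a noisy label. The main work is to show that such labels locate a polynomially small fraction of signals as well as the oracle does, although the oracle can exploit the entire shape of each sample.

## 2 Related Work

**ABOS properties with a specified null.** Besides the papers above, Neuvial & Roquain (2012) treat known non-Gaussian nulls, and Ghosh & Chakrabarti (2026) treat one-factor dependence. Roquain & Verzelen (2022) find the sparsity boundary for imitating the oracle Benjamini–Hochberg procedure when a Gaussian null has unknown mean and variance. Ignatiadis & Roquain (2026) study false discovery rate control under group invariance. Their procedures match a sparse local false discovery rate oracle within a parametric normal working model. We know of no earlier ABOS result for a nonparametric population of null densities.

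**Testing many means with unknown noise.** The guarantees for normal, bootstrap and sample-splitting calibration in Fan et al. (2007), Liu & Shao (2014) and Zou et al. (2020) require $\log m=o(n^{1/3})$ or $\log m=o(n^{1/2})$ for asymmetric noise. Symmetric nulls can be calibrated by reflection (Arias-Castro & Chen, 2017; Zou et al., 2020). We have $\log m\gtrsim n$ and no symmetry.

**Empirical Bayes with replicates.** Regressing one replicate on the others to obtain a posterior mean goes back to Johns (1957) and Krutchkoff (1967). It is the basis of the Aurora estimator of Ignatiadis et al. (2023), which is the method closest to ours. For a fixed model and fixed $n$, Aurora asymptotically does at least as well in squared error as the oracle with $n-1$ replicates. Reading a shrinkage weight as the posterior probability of a signal is due to Carvalho et al. (2010). We use both ideas. Our benchmark has all $n$ replicates, our models vary with $m$, and our regret must be negligible relative to the number of signals.

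## 3 The ABOS Property of Held-Out Replicate Procedures with Increasing Sample Size

Proofs for this section are in Appendix B.

### 3.1 Model and Bayes Oracle

Fix an arbitrary constant $K\ge7$. The procedures do not use it.

**Definition 3.1.** *Let $\mathcal F$ be the set of positive probability densities $f$ on $\mathbb R$ that have variance at most $K$ and for which $\log f(t)+Kt^2/2$ is convex. Write $\mu(f)$ for the mean of $f$, and give $\mathcal F$ the topology of locally uniform convergence.*

For suitable $K$, this class contains any given normal, logistic, skew-normal or finite-variance Student density. It is closed under mixtures that respect the variance bound. It also contains the convolution of $N(0,1/K)$ with any distribution of variance at most $K-1/K$.

A *model* is a triple $(p,H,G)$. Here $p\in(0,1)$, $H$ is a distribution on $\{f\in\mathcal F:\mu(f)=0\}$, and $G$ is a distribution on the rest of $\mathcal F$. Independently for $i=1,\dots,m$,
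$$f_i\sim(1-p)H+pG,\qquad X_i=(X_{1i},\dots,X_{ni})\mid f_i\sim f_i^{\otimes n}.$$
We test $H_{0i}:\mu(f_i)=0$. A false discovery costs a fixed $\delta>0$ and a missed signal costs one. The expected total cost of a procedure $\psi$ is $R(\psi)$.

Put $q_0=\int f^{\otimes n}dH$, $q_A=\int f^{\otimes n}dG$ and $q=(1-p)q_0+pq_A$. The posterior probability of a signal is $\Pi=pq_A/q$. The Bayes oracle rejects when $\Pi(X_i)>\theta:=\delta/(1+\delta)$, and its risk is
$$R^{\rm BO}=m\int\min\{\delta(1-p)q_0,\;pq_A\}\le mp. \tag{1}$$
Write $\ell=\log m$ and
$$\eta=\int\min\Big\{1,\ \frac1{\sqrt n\,|\mu(f)|}+|\mu(f)|e^{-\sqrt\ell}\Big\}\,dG(f).$$
All of $n,p,H,G$ may depend on $m$.

**Assumption 3.2.** *As $m\to\infty$, we have $2\le n\le K\ell$, $p=m^{-\beta+o(1)}$ for some $\beta\in(0,1)$, $\eta\to0$, and $\liminf R^{\rm BO}/(mp)>0$.*

The condition $\eta\to0$ says that most signals are large relative to a standard error and small relative to $e^{\sqrt{\log m}}$. The last condition says that the oracle does not recover essentially all signals. Both hold in the Gaussian regimes of Bogdan et al. (2011) and Frommlet & Bogdan (2013) as used by Anonymous (2026).

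**Definition 3.3.** *A procedure $\psi$ is ABOS along a sequence of models if $R(\psi)/R^{\rm BO}\to1$.*

For fixed populations, the benchmark has a closed form.

**Proposition 3.4.** *Let $H$ and $G$ be fixed, $p\to0$, and $-2\log p/n\to\widetilde C\in(0,\infty)$. Put $\kappa(f)=\min_{f_0\in\operatorname{supp}H}\mathrm{KL}(f\|f_0)$. If $G(\kappa=\widetilde C/2)=0$, then*
$$R^{\rm BO}/(mp)\longrightarrow G(\kappa<\widetilde C/2).$$

For unit-variance Gaussian densities, $\kappa(f)=\mu(f)^2/2$, which recovers the Frommlet–Bogdan risk. In general, the oracle also gains from differences in shape between nulls and signals.

**Remark 3.5.** In this regime, the procedures of Anonymous (2026, Theorem 3.16) compare $\overline X_i^2$ with thresholds that tend to $\widetilde C$. The log moment generating function of the unit-variance logistic law exceeds $\lambda^2/2$ for $\lambda\ne0$. Its Cramér rate at $\sqrt{\widetilde C}$ is therefore less than $\widetilde C/2$. Under this noise, those procedures make at least $e^{cn}mp$ false discoveries on average, for some $c>0$.

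### 3.2 Held-Out Replicate Procedures

Fix a sequence $\omega\to\infty$ with $\omega\le\log\ell$. Set $d=n-1$ and $h=\ell^{-4/5}$. The *bins* are the intervals $I_b=[bh,(b+1)h)$, $b\in\mathbb Z$, and $\tilde t=h\lfloor t/h\rfloor$. Split $X_i=(X_i^-,Y_i)$, where $Y_i$ is the last replicate.

**Definition 3.6.** *Two points of $\mathbb R^d$ lie in the same cell if, for every $b$, they give the same values of*
$$\#\{j:x_j\in I_b\}\qquad\text{and}\qquad\Big\lfloor\ell^2\sum_{j:\,x_j\in I_b}(x_j-bh)\Big\rfloor .$$
*For $x$ in a cell $c$, put $a_c=d^{-1}\sum_j\tilde x_j$. A box is a set $D=c\times I_b$. It is active if*
$$n^{-1/2}\le|a_c|\le e^{\sqrt\ell},\qquad d^{-1}\sum_j(\tilde x_j-a_c)^2\le\omega^2,\qquad|bh-a_c|\le\omega .$$

Let $V_D$, $S_D$ and $N_D=V_D+S_D$ count the nulls, signals and units with $X_i\in D$. Let $S_c$ and $N_c$ count the signals and units with $X_i^-\in c$. A bar over a count denotes its expectation. Sums over $D$ run over active boxes. In the upper bounds below, $C$ depends only on $K$ and $\delta$, and each $o(\cdot)$ is uniform over all models and all $2\le n\le K\ell$.

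There are few active boxes, yet they retain the information that the oracle uses.

**Proposition 3.7.** *There are at most $m^{o(1)}$ active boxes. The expected number of signals outside them is at most $mp\{C\eta+o(1)\}$, and*
$$\sum_D\min\{\delta\bar V_D,\bar S_D\}\le R^{\rm BO}+o(mp)+1 .$$

**Definition 3.8.** *Put*
$$\widehat S_c=\sum_{i:\,X_i^-\in c}\frac{Y_i}{a_c}.$$
*The held-out replicate procedure with weights $w_D$ rejects $H_{0i}$ if and only if $X_i$ lies in an active box $D=c\times I_b$ with*
$$N_D<w_D\widehat S_c. \tag{2}$$
*Let $\hat f_c$ be the histogram density of the coordinates of any $x\in c$, on blocks of $\lceil n^{-1/3}/h\rceil$ consecutive bins. The plug-in procedure $\psi^{\rm PI}$ uses $w_D=h\hat f_c(bh)/\theta$. The flat procedure $\psi^{\rm FL}$ uses $w_D=\omega h$.*

The statistic $\widehat S_c$ estimates $\bar S_c$, but the nulls add noise of order up to $\sqrt{n\bar N_c}$. This can exceed the total number of signals. The next proposition shows that a crowded cell has only crowded active boxes, so the noise is harmless where it is large.

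**Proposition 3.9.** *If $D=c\times I_b$ is active and $\bar N_c\ge1$, then*
$$\bar N_D\ge m^{-o(1)}\,\bar N_c\,(\bar N_c/m)^{1/(n-1)}.$$

Up to factors $m^{o(1)}$, the noise is thus comparable to $\bar N_D$ only when $\bar N_c\le m^{2/(n+1)}$. It is then at most $m^{1/(n+1)}$.

### 3.3 The ABOS Property

**Theorem 3.10.** *Uniformly over all models and all $2\le n\le K\log m$,*
$$R(\psi^{\rm PI})\le R^{\rm BO}+mp\,\{Cn^{-1/3}+C\eta+o(1)\}+m^{1/(n+1)+o(1)}.$$
*In particular, if $n\to\infty$, then $\psi^{\rm PI}$ is ABOS along every sequence of models satisfying Assumption 3.2.*

Not knowing the noise therefore has no first-order cost when $n\to\infty$. The same procedure attains the Gaussian oracle risk under Gaussian noise and the risk of Proposition 3.4 under other noise populations.

## 4 The ABOS Property with Fixed Sample Size

Now let $n\ge2$ be fixed. The lower bounds in this section apply to all procedures, including randomized ones that know $p$. Proofs are in Appendix C.

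### 4.1 Nonidentifiability of the Bayes Oracle

**Theorem 4.1.** *Let $p=m^{-\beta}$ with $\beta\in(0,1)$. There is $c=c(n,\delta)>0$ such that, for every procedure $\psi$, some sequence of models satisfying Assumption 3.2 has $\liminf R(\psi)/R^{\rm BO}\ge1+c$.*

**Corollary 4.2.** *Fix $\beta\in(0,1)$ and a sequence $2\le n_m\le K\log m$. A procedure that is ABOS along every sequence of models satisfying Assumption 3.2 exists if and only if $n_m\to\infty$.*

### 4.2 The Sharp Sparsity Boundary

The models behind Theorem 4.1 have order $mp$ nulls whose posterior probability is close to the oracle's cutoff. The Gaussian model of Bogdan et al. (2011) behaves differently: its false discoveries stay negligible even when the cutoff tends slowly to zero. We now restrict attention to models with this property. Put $\Lambda=\exp(\omega^5)$, which can be made to diverge arbitrarily slowly, and let
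$$F_\Lambda=m(1-p)\int_{\{\Pi>1/\Lambda\}}q_0$$
be the expected number of nulls whose posterior probability exceeds $1/\Lambda$.

**Assumption 4.3.** *$F_\Lambda=o(mp)$ and $\omega^2\eta\to0$.*

**Proposition 4.4.** *Let $H$ be concentrated on a log-concave $f_0\in\mathcal F$. Let the signals have densities $f_0(\cdot-\mu)$, where $\mu$ has a density bounded by $1/\sigma$. Then $F_\Lambda\le C\Lambda mp/\sigma$.*

Take $\Lambda=\log\log m$, for example. Then Assumption 4.3 holds for every log-concave noise density in $\mathcal F$ and every centered normal slab whose standard deviation is of order between $\sqrt{\log m}$ and $\log m$.

**Theorem 4.5.** *Uniformly over all models,*
$$R(\psi^{\rm FL})\le R^{\rm BO}+2\delta F_\Lambda+mp\,\{C\omega^2\eta+o(1)\}+m^{1/(n+1)+o(1)}.$$
*In particular, if $\beta<n/(n+1)$, then $\psi^{\rm FL}$ is ABOS along every sequence of models satisfying Assumptions 3.2 and 4.3.*

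**Theorem 4.6.** *Let $p=m^{-\beta}$ with $n/(n+1)<\beta<1$. For every $M<\infty$ and every procedure $\psi$, some sequence of models satisfying Assumptions 3.2 and 4.3 has $\liminf R(\psi)/R^{\rm BO}\ge M$.*

Equivalently, the critical number of replicates is $\beta/(1-\beta)$. The obstruction in Theorem 4.6 is a rare type of null that produces occasional large outliers. Such a null looks like a signal when all $n$ of its replicates are outliers. Units with fewer outliers could expose this type, but beyond the boundary they are hidden among the ordinary nulls.

## 5 Discussions

Earlier ABOS results show that the shape of the prior hardly matters. With a growing number of replicates, the likelihood need not be specified either. With a fixed number, this holds under Assumption 4.3 down to about $m^{1/(n+1)}$ signals and no further.

The remainders in our bounds decay slowly, so the results describe what is attainable and do not recommend this particular partition at moderate $m$. We assume independent units, scalar means and a fixed loss ratio. We leave open the boundary case $\beta=n/(n+1)$, and ratio optimality when $R^{\rm BO}=o(mp)$. For discrete data of bounded variance, adding Gaussian noise of any fixed variance brings the model into our class for a suitable $K$. The guarantees then refer to the oracle for the perturbed data.

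## A Organization and Notation

Appendix B proves the results of Section 3, and Appendix C those of Section 4. Throughout, $m$ is sufficiently large, $s=mp$, and $f_*=\sqrt{K/(2\pi)}\ge1$. We write $|D|$ for Lebesgue measure and discard cells of measure zero. The symbols $\mathbb P_A$ and $\mathbb E_A$ refer to a single signal, so that $f\sim G$ and $X=(X^-,Y)\sim f^{\otimes n}$. We use repeatedly that a ball of radius $R\sqrt j$ in $\mathbb R^j$ has volume at most $(CR)^j$.

A cell is *regular* if no bin contains more than $\ell^{1/4}$ of its coordinates. A box is regular if its cell is.

## B Proofs for Section 3

### B.1 Properties of the Noise Class

The derivative bound in part (a) is familiar for Gaussian mixtures (Jiang & Zhang, 2009).

**Lemma B.1.** *Let $f\in\mathcal F$ and $g=\log f$, and let $g'$ be the right derivative of $g$.*

*(a) We have $f\le f_*$. The function $u=\sqrt{\log(f_*/f)}$ satisfies $|g'|\le\sqrt{2K}\,u$ and is $\sqrt{K/2}$-Lipschitz.*

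*(b) $f(t)\ge\exp[-C\{1+(t-\mu(f))^2\}]$.*

*(c) $\|f(\cdot+t)-f\|_1\le\sqrt K\,|t|$.*

*Proof.* (a) Convexity gives $g(t+v)\ge g(t)+g'(t)v-Kv^2/2$. Exponentiating and integrating over $v$ yields
$$1\ge\{f(t)/f_*\}\exp\{g'(t)^2/(2K)\}.$$
This proves the first two claims. For $\epsilon>0$, the locally Lipschitz function $\sqrt{u^2+\epsilon}$ then has derivative at most $\sqrt{K/2}$ in absolute value. Let $\epsilon\downarrow0$.

(b) By Chebyshev's inequality, $f\ge3/(16\sqrt K)$ at some point within $2\sqrt K$ of the mean. Apply the Lipschitz bound from that point.

(c) Midpoint convexity gives $\sqrt{f(x+t/2)f(x-t/2)}\ge f(x)e^{-Kt^2/8}$. The Hellinger affinity of $f$ and $f(\cdot+t)$ is thus at least $e^{-Kt^2/8}$. Their $L^1$ distance is at most $2(1-e^{-Kt^2/4})^{1/2}\le\sqrt K|t|$. □

**Lemma B.2.** *For a signal, let $c$ be the cell of $X^-$, $a=a_c$, $\mu=\mu(f)$ and $\xi=\sqrt n(a-\mu)$. Then $\mathbb E_A(\xi^2\mid f)\le C$, and:*

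*(a) $\mathbb P_A(X\text{ lies in no active box})\le C\eta+o(1)$;*

*(b) $\mathbb P_A(c\text{ is not regular})\le\exp(-\ell^{1/4})$;*

*(c) $\mathbb E_A\big[|\mu/a-1|\,\mathbf 1\{|a|\ge n^{-1/2}\}\big]\le C\eta$;*

*(d) $\mathbb E_A\|\hat f_c-f\|_1\le Cn^{-1/3}$.*

*Proof.* Condition on $f$ and put $\zeta=\sqrt n|\mu|$. We have $\mathbb E\xi^2\le2nK/d+2nh^2\le C$.

(a) Markov's inequality gives
$$\mathbb P(|a|<n^{-1/2})\le\mathbb P(|\xi|>\zeta-1)\le C/\zeta,\qquad\mathbb P(|a|>e^{\sqrt\ell})\le(|\mu|+C)e^{-\sqrt\ell}.$$
Both $d^{-1}\sum_{j\le d}(\tilde X_j-a)^2$ and $(\tilde Y-a)^2$ have expectation at most $C$. The other two conditions for an active box therefore fail with probability at most $C/\omega^2$. Cap the sum of these bounds at one and integrate over $f$.

(b) Each bin has probability at most $hf_*$, and $dh\le K\ell^{1/5}$. With $j=\lceil\ell^{1/4}\rceil$, a union bound gives
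$$\sum_b\frac{(d\int_{I_b}f)^j}{j!}\le\frac1{hf_*}\Big(\frac{edhf_*}{j}\Big)^j\le\ell\,(C\ell^{-1/20})^j\le\exp(-\ell^{1/4}).$$

(c) On the stated event, $|\mu/a-1|=|\xi|/(\sqrt n|a|)\le|\xi|/\max\{1,\zeta-|\xi|\}$. This is always at most $|\xi|$. It is at most $2|\xi|/\zeta$ when $|\xi|\le\zeta/2$, and at most $2\xi^2/\zeta$ otherwise. Its conditional expectation is therefore at most $C\min\{1,1/\zeta\}$.

(d) The blocks $B$ have width $h'\in[n^{-1/3},2n^{-1/3}]$. By Lemma B.1(c), the $L^1$ bias of the histogram is at most
$$\frac1{h'}\int_{-h'}^{h'}\|f(\cdot+v)-f\|_1\,dv\le\sqrt Kh'.$$
Its expected $L^1$ deviation from its mean is at most $d^{-1/2}\sum_B(\int_Bf)^{1/2}$. The Cauchy–Schwarz inequality with weights $1+\operatorname{dist}(B,\mu)^2$ bounds this by $C(dh')^{-1/2}\le Cn^{-1/3}$. □

### B.2 Proof of Proposition 3.4

*Proof.* We use the classical Laplace argument for marginal likelihoods (Berk, 1966). Let $\mathcal F^M=\{f\in\mathcal F:|\mu(f)|\le M\}$. By Lemma B.1, the logarithms of its members are locally equi-Lipschitz and are bounded in absolute value by $C_M(1+t^2)$. The variance bound ensures that locally uniform limits remain in $\mathcal F^M$. Hence $\mathcal F^M$ is compact.

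Condition on the density $f$ of a signal. The envelope above is $f$-integrable. Thus $\mathrm{KL}(f\|f_0)$ is continuous in $f_0\in\mathcal F^M$, and the uniform law of large numbers gives
$$\sup_{f_0\in\mathcal F^M}\Big|\frac1n\sum_{j\le n}\log\frac{f_0(X_j)}{f(X_j)}+\mathrm{KL}(f\|f_0)\Big|\to0 .$$
Integrating over $H$ shows that $n^{-1}\log(q_0/f^{\otimes n})(X)\to-\kappa(f)$.

For $G$-almost every $f$, there is an $M$ such that $f$ lies in the support of the restriction of $G$ to $\mathcal F^M$. The same argument then gives $\liminf n^{-1}\log(q_A/f^{\otimes n})(X)\ge0$. This likelihood ratio has mean one, so Markov's inequality gives the matching upper bound in probability. Consequently,
$$\frac1n\log\frac{pq_A(X)}{(1-p)q_0(X)}\to\kappa(f)-\frac{\widetilde C}2$$
in probability. By (1), $R^{\rm BO}/s=\mathbb E_A\min\{1,\delta(1-p)q_0(X)/(pq_A(X))\}$. Bounded convergence completes the proof. □

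### B.3 Proof of Proposition 3.7

**Lemma B.3.** *Let $D$ be a regular active box, let $z,z'\in D$, and let $Q$ be any mixture of the densities $f^{\otimes n}$, $f\in\mathcal F$. With $\gamma=C\omega\ell^{-1/20}=o(1)$,*
$$Q(z')\le e^{\gamma}Q(z)+m^{-\omega}.$$

*Proof.* It suffices to treat $Q=f^{\otimes n}$, and we may assume $f^{\otimes n}(z')>m^{-\omega}$. In the notation of Lemma B.1,
$$\sum_ju(z_j')^2\le\omega\ell+n\log f_*\le C\omega\ell .$$
Every bin met by $z$ or $z'$ lies in the interval $I=[a_c-\omega\sqrt n-1,\ a_c+\omega\sqrt n+1]$, whose length is at most $C\omega\sqrt\ell$. Lemma B.1(a) therefore gives $|g'|\le\Gamma:=C\omega\sqrt\ell$ on $I$.

Let $\nu_b$ be the increase of the nondecreasing function $g'(t)+Kt$ from $bh$ to $(b+1)h$. Summing over the bins in $I$ gives $\sum_b\nu_b\le2\Gamma+K|I|\le C\omega\sqrt\ell$. For $t\in I_b$,
$$-Kh^2\le g(t)-g(bh)-g'(bh)(t-bh)\le h\nu_b .$$
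Sum this expansion over the first $d$ coordinates of $z$, and then of $z'$. The constant terms agree. The linear terms differ by at most $\Gamma\ell^{-2}$ per occupied bin. By regularity, each $\nu_b$ occurs at most $\ell^{1/4}$ times. The last coordinate changes $g$ by at most $\Gamma h$. Hence
$$\Big|\log\frac{f^{\otimes n}(z')}{f^{\otimes n}(z)}\Big|\le d\Gamma\ell^{-2}+Kdh^2+C\omega\ell^{3/4}h+\Gamma h\le C\omega\ell^{-1/20}.\qquad\square$$

*Proof of Proposition 3.7.* Consider the cell of an active box. At most $2\ell^{13/15}+1$ bins satisfy $|bh-a_c|\le\ell^{1/15}$. At most $d\omega^2\ell^{-2/15}$ coordinates lie in other bins. So at most $C\omega^2\ell^{13/15}$ bins are occupied.

The cell is specified by $\lfloor a_c/h\rfloor$ together with the relative position, count and rounded sum of each occupied bin. Each such triple has at most $\ell^C$ values. A cell belongs to at most $3\omega/h$ active boxes. The number of active boxes is therefore at most
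$$\exp(\sqrt\ell+C\omega^2\ell^{13/15}\log\ell)=m^{o(1)}.$$
The second claim is Lemma B.2(a).

Every active box lies within distance $(\omega+2)\sqrt n$ of $j(1,\dots,1)$ for some integer $|j|\le e^{\sqrt\ell}$. Since $n\le K\ell$ and $\omega\to\infty$,
$$\sum_D|D|\le3e^{\sqrt\ell}(C\omega)^n\le m^{\omega-2}. \tag{3}$$
For a regular active box, apply Lemma B.3 to $q_0$ and $q_A$. Integrate over $z'$, take the minimum, and average over $z$. This gives
$$\min\{\delta\bar V_D,\bar S_D\}\le e^\gamma m\int_D\min\{\delta(1-p)q_0,pq_A\}+(1+\delta)m^{1-\omega}|D|.$$
Sum these bounds using (1) and (3). The irregular boxes contribute at most $s\exp(-\ell^{1/4})$, by Lemma B.2(b). □

### B.4 Proof of Proposition 3.9

*Proof.* Put $P=\bar N_c/m$ and $\lambda=d^{-1}\log(1/P)\le\ell$. The number $P$ is the average of $\int_cf^{\otimes d}$ over $f\sim(1-p)H+pG$. The densities with $\int_cf^{\otimes d}\ge P/2$ contribute at least $P/2$ to this average. Fix such an $f$.

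Since $|c|\le(C\omega)^d$, some $x\in c$ satisfies $f^{\otimes d}(x)\ge P/\{2(C\omega)^d\}$. Thus
$$d^{-1}\sum_ju(x_j)^2\le\lambda+\log(C\omega).$$
Let $y\in I_b$. For every $j$, we have $u(y)\le u(x_j)+\sqrt{K/2}\,|y-x_j|$. Because $D$ is active, the root mean square of the distances $|y-x_j|$ is at most $3\omega$. Minkowski's inequality gives $u(y)\le\sqrt\lambda+C\omega$, and so $u(y)^2\le\lambda+C\omega\sqrt\ell$. It follows that
$$\int_{I_b}f\ge hP^{1/d}e^{-C\omega\sqrt\ell}.$$
Multiply by $m\int_cf^{\otimes d}$ and integrate over these densities. We obtain $\bar N_D\ge\frac12he^{-C\omega\sqrt\ell}\,\bar N_cP^{1/d}$, which is the claim. □

### B.5 Replacing Counts by Their Expectations

This subsection applies to both procedures. Their weights satisfy $w_D\le C$ and, within each cell, $\sum_bw_D\le W$. Here $W=1/\theta$ for $\psi^{\rm PI}$ and $W=3\omega^2$ for $\psi^{\rm FL}$. Put $\varepsilon=1/\ell$.

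**Lemma B.4.** *There are random variables $E_D\ge0$ such that, for every active box $D=c\times I_b$,*
$$|V_D-\bar V_D|\le\varepsilon\bar V_D+E_D,\qquad|S_D-\bar S_D|\le\varepsilon\bar S_D+E_D,\qquad w_D|\widehat S_c-\bar S_c|\le\varepsilon\bar N_D+E_D,$$
*and $\sum_D\mathbb EE_D\le CW\eta s+m^{1/(n+1)+o(1)}$.*

*Proof.* Write $\mu_i=\mu(f_i)$ and $\widehat S_c-\bar S_c=B_c+Z_c$, where
$$B_c=\sum_{i\text{ a signal}:\,X_i^-\in c}\Big(\frac{\mu_i}{a_c}-1\Big),\qquad Z_c=S_c-\bar S_c+\sum_{i:\,X_i^-\in c}\frac{Y_i-\mu_i}{a_c}.$$
Given all the $f_i$ and $X_i^-$, the variables $Y_i-\mu_i$ are independent and centered, with variance at most $K$. Since $a_c^2\ge1/n$, we have $\mathbb EZ_c^2\le(1+nK)\bar N_c$. The three inequalities hold with
$$E_D=(|V_D-\bar V_D|-\varepsilon\bar V_D)_++(|S_D-\bar S_D|-\varepsilon\bar S_D)_++w_D|B_c|+(w_D|Z_c|-\varepsilon\bar N_D)_+ .$$

We use $(|x|-a)_+\le x^2/(4a)$. The counts are binomial, so each of the first two terms has expectation at most $\ell/4$. By Lemma B.2(c), the expectations of the third terms sum to at most $CW\eta s$. The last term has expectation at most
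$$C\min\Big\{\sqrt{n\bar N_c},\ \ n\ell\,\bar N_c/\bar N_D\Big\}.$$
If $\bar N_c\le m^{2/(n+1)}$, the first entry is at most $m^{1/(n+1)+o(1)}$. Otherwise, Proposition 3.9 bounds the second entry by $m^{o(1)}(m/\bar N_c)^{1/(n-1)}\le m^{1/(n+1)+o(1)}$. Summing over the $m^{o(1)}$ active boxes completes the proof. □

Combining Lemma B.4 with (2) gives
$$\begin{aligned}D\text{ is rejected}&\implies(1-2\varepsilon)\bar N_D\le w_D\bar S_c+3E_D,\\ D\text{ is not rejected}&\implies w_D\bar S_c\le(1+2\varepsilon)\bar N_D+3E_D.\end{aligned} \tag{4}$$
Let $L_D=\delta\bar V_D$ if $D$ is rejected, and $L_D=\bar S_D$ otherwise. The realized loss in $D$ is at most $(1+\varepsilon)L_D+(1+\delta)E_D$. Adding the signals outside the active boxes gives
$$R(\psi)\le(1+\varepsilon)\sum_D\mathbb EL_D+CW\eta s+o(s)+m^{1/(n+1)+o(1)}. \tag{5}$$

### B.6 Proof of Theorem 3.10

*Proof.* Put $e_D=|\theta w_D\bar S_c-\bar S_D|$. For the plug-in weights,
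$$e_D=s\,\Big|\mathbb E_A\Big[\mathbf 1\{X^-\in c\}\int_{I_b}(\hat f_c-f)\Big]\Big|.$$
Lemma B.2(d) therefore gives $\sum_De_D\le Csn^{-1/3}$.

Multiply the two inequalities in (4) by $\theta$, and divide them by $1-2\varepsilon$ and $1+2\varepsilon$ respectively. If $D$ is rejected, this gives
$$\theta\bar N_D-\bar S_D\le C(\varepsilon\bar S_D+e_D+E_D).$$
If $D$ is not rejected, the same bound holds for $\bar S_D-\theta\bar N_D$. Since $\delta\bar V_D-\bar S_D=(1+\delta)(\theta\bar N_D-\bar S_D)$, in both cases
$$L_D\le\min\{\delta\bar V_D,\bar S_D\}+C(\varepsilon\bar S_D+e_D+E_D).$$
Insert this into (5) and apply Proposition 3.7 and Lemma B.4. This proves the risk bound.

If Assumption 3.2 holds and $n\to\infty$, every remainder is $o(s)$, because $s=m^{1-\beta+o(1)}$. Since $R^{\rm BO}\asymp s$ and $R(\psi^{\rm PI})\ge R^{\rm BO}$, the risk ratio tends to one. □

## C Proofs for Section 4

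Both lower bounds use Le Cam's two-point method. In their proofs, $f(t)=e^{-t}/(1+e^{-t})^2$ is the logistic density and $f_v=f(\cdot-v)$. We use the following facts: the variance of $f$ is $\pi^2/3$, $|(\log f)'|\le1$, $-\frac12\le(\log f)''\le0$, and $\int_t^\infty f\le e^{-t}$. In particular, $f_v\le e^{|v|}f$.

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $T_0$ take the value $j/n$ with probability $\binom nj2^{1-n}$ for even $j\in\{0,\dots,n\}$. Define $T_1$ in the same way using odd $j$. By the standard finite difference identity, their first $n-1$ moments agree and $\Delta=\mathbb ET_1^n-\mathbb ET_0^n\ne0$.

Fix a smooth function $\varphi$ supported in $(-1,1)$, with $\int\varphi=\int t\varphi(t)\,dt=0$ and $\varphi(0)\ne0$. Take its $C^2$ norm small, depending only on $n$ and $\delta$. Then the equation
$$\sum_{j=0}^1\mathbb E\{f(0)+T_j\varphi(0)\}^n=\delta\sum_{j=0}^1\mathbb E\{a+T_j\varphi(0)\}^n \tag{6}$$
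has a solution $a$ close to $f(0)\delta^{-1/n}$. Put $\rho=\{p/(1-p)\}^{1/n}$, and define $\mu>0$ by $f(\mu)=a\rho$. Then $\mu\sim\beta\ell/n$.

In model $j\in\{0,1\}$, let the random null and signal densities be, respectively,
$$f+\rho T_j\varphi(\cdot-\mu)\qquad\text{and}\qquad f_\mu+T_{1-j}\varphi(\cdot-\mu).$$
Their means are $0$ and $\mu$, so $\eta\to0$. On $[-1,1]$, the function $\rho/f(\mu+\cdot)$ and its first two derivatives are bounded uniformly in $m$. All these densities therefore belong to $\mathcal F$ when $\varphi$ is small enough.

Let $\Psi(z)=\prod_k\varphi(z_k-\mu)$. Expanding the products and using the matched moments gives
$$q_A^{(0)}-q_A^{(1)}=\Delta\Psi,\qquad q_0^{(0)}-q_0^{(1)}=-\rho^n\Delta\Psi .$$
Since $(1-p)\rho^n=p$, the data have the same distribution in the two models.

Put $A_j=q_A^{(j)}-\delta\rho^{-n}q_0^{(j)}$. Then $A_0-A_1=(1+\delta)\Delta\Psi$, while (6) says that $A_0+A_1=0$ at $z^*=(\mu,\dots,\mu)$. The functions $A_j$ are Lipschitz on $z^*+[-1,1]^n$, uniformly in $m$. Hence, on a cube of fixed size around $z^*$, they have opposite signs and absolute values at least some fixed $c_1>0$. On that cube, $q_A^{(j)}$ and $\rho^{-n}q_0^{(j)}$ are also bounded below. By (1), both models satisfy Assumption 3.2.

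Let $r_i(z)$ be the probability that $\psi$ rejects $H_{0i}$ given $X_i=z$. It is the same in both models. By independence of the units, the excess risk in model $j$ is
$$p\sum_{i=1}^m\int\{(A_j)_+-r_iA_j\}.$$
The integrands are nonnegative, and on the cube their sum over $j$ is at least $c_1$. For each $m$, one of the two models therefore has excess risk at least $cs\ge cR^{\rm BO}$. Choose that model. □

*Proof of Corollary 4.2.* Sufficiency is Theorem 3.10. If $n_m\not\to\infty$, apply Theorem 4.1 along a subsequence on which $n_m$ is constant. At the other indices, use any models satisfying Assumption 3.2, for example standard normal noise with signal mean $\ell^{1/4}/\sqrt n$. □

### C.2 Proof of Proposition 4.4

*Proof.* Write $z=v+t\mathbf 1$, where $\mathbf 1=(1,\dots,1)$ and $t$ is the mean of the coordinates of $z$. Put $J(v)=\int q_0(v+t\mathbf 1)\,dt$. Under the null, the conditional density of $t$ given $v$ is the log-concave function $k_v(t)=q_0(v+t\mathbf 1)/J(v)$. The bound on the density of $\mu$ gives $q_A(z)\le J(v)/\sigma$. Hence $\Pi(z)>1/\Lambda$ implies
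$$k_v(t)\le x:=\frac{\Lambda p}{(1-p)\sigma}.$$

A log-concave density composed with its quantile function is concave and nonnegative on $(0,1)$. It lies above the tent function that vanishes at $0$ and $1$ and has the same peak. Thus $\mathbb P\{k_v(t)\le x\mid v\}\le x/\max k_v$. Chebyshev's inequality gives $1/\max k_v\le6\operatorname{sd}(t\mid v)$, and $\mathbb E\operatorname{sd}(t\mid v)\le\sqrt K$. Therefore $F_\Lambda\le6\sqrt K\,m(1-p)x$. □

### C.3 Proof of Theorem 4.5

*Proof.* We bound $\sum_D\mathbb EL_D$ in (5), now with $w_D=\omega h$.

*Boxes that are not rejected.* Lemma B.1(a) gives $\bar S_D\le hf_*\bar S_c$. By (4),
$$(\omega/f_*)\bar S_D\le2(\bar V_D+\bar S_D)+3E_D .$$
Since $\omega\to\infty$, this implies $\bar S_D\le\delta\bar V_D+E_D$. Hence $L_D\le\min\{\delta\bar V_D,\bar S_D\}+E_D$.

*Rejected boxes.* Put $\bar S_c^{\rm far}=s\,\mathbb P_A(X^-\in c,\ |\mu(f)-a_c|>\omega^2)$. The second moment bound in Lemma B.2 gives $\sum_c\bar S_c^{\rm far}\le Cs/\omega^4$. Therefore
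$$\sum_Dw_D\bar S_c^{\rm far}\le Cs/\omega^2=o(s).$$
If $|\mu(f)-a_c|\le\omega^2$, Lemma B.1(b) gives $f\ge e^{-C\omega^4}$ on $I_b$. It follows that
$$w_D(\bar S_c-\bar S_c^{\rm far})\le\omega e^{C\omega^4}\bar S_D\le\Lambda\bar S_D/16 .$$
By (4), a rejected box satisfies $\bar N_D\le\Lambda\bar S_D/8+2w_D\bar S_c^{\rm far}+6E_D$. So at least one of the following holds:
$$\bar N_D\le4w_D\bar S_c^{\rm far}+12E_D,\qquad\text{or}\qquad\bar N_D\le\Lambda\bar S_D/4 .$$
Boxes of the first kind contribute at most $o(s)+12\sum_DE_D$ to $\sum\bar V_D$. We divide those of the second kind into three groups.

- Irregular boxes contribute at most $\Lambda s\exp(-\ell^{1/4})=o(s)$, because $\log\Lambda\le(\log\ell)^5$.
- Boxes with $\bar S_D<3m^{1-\omega}|D|$ contribute at most $\Lambda/m\le1$, by (3).
- For any remaining box and any $z\in D$, Lemma B.3 gives
$$sq_A(z)\ge\tfrac23e^{-\gamma}\,\bar S_D/|D|,\qquad mq(z)\le(e^\gamma+\tfrac13)\,\bar N_D/|D|.$$
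Thus $\Pi(z)\ge\{\frac12-o(1)\}\,4/\Lambda>1/\Lambda$ throughout $D$. These boxes contribute at most $F_\Lambda$.

Together with Proposition 3.7, these bounds give
$$\sum_DL_D\le R^{\rm BO}+\delta F_\Lambda+o(s)+C+C\sum_DE_D.$$
The risk bound follows from (5) and Lemma B.4. Under Assumptions 3.2 and 4.3, all remainders are $o(s)$ when $1-\beta>1/(n+1)$. □

### C.4 Proof of Theorem 4.6

*Proof.* Since $\beta>n/(n+1)$, we can choose
$$\frac\beta n<r'<r<\frac{2\beta-1}{n-1}.$$
Fix $\alpha\in(0,1)$, and put $\mu=r\ell$, $\tau=\mu^{-2}$, $p_0=(1-\alpha)p$ and $s_0=mp_0$. The densities
$$g_\pm=\tau f_{\pm\mu}+(1-\tau)f_{\mp\tau\mu/(1-\tau)}$$
have mean zero and variance $\pi^2/3+1/(1-\tau)$. They belong to $\mathcal F$, because sums of log-convex functions are log-convex. Define two models, indexed by $\pm$, through the following distribution of $f_i$.

| Density | Status | Probability |
|---|---|---|
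| $f_{\pm\mu}$ | signal | $p_0$ |
| $f_{\sqrt\ell}$ | signal | $\alpha p$ |
| $g_\mp$ | null | $p_0\tau^{-n}$ |
| $f$ | null | the remainder, which exceeds $1/2$ |

*The models are indistinguishable.* Write $g_\pm^{\otimes n}=\tau^nf_{\pm\mu}^{\otimes n}+(1-\tau^n)U_\pm$. Each $U_\pm$ is a mixture of products in which at most $n-1$ factors are shifted by $\pm\mu$ and the others are shifted by at most one. Hence $U_\pm\le e^{(n-1)\mu+n}f^{\otimes n}$. The marginal densities of the two models satisfy
$$q^+-q^-=p_0(\tau^{-n}-1)(U_--U_+),\qquad q^\pm\ge f^{\otimes n}/2 .$$
It follows that
$$\int\frac{(q^+-q^-)^2}{q^-}\le4p^2\mu^{4n}e^{(n-1)\mu+n}=m^{-2\beta+(n-1)r+o(1)}=o(1/m).$$
The total variation distance between the two laws of the full data therefore tends to zero.

*The models satisfy the assumptions.* Clearly $\eta=O(\ell^{-1/2})$, so $\omega^2\eta\to0$. Let $\mathcal A_\pm=\{z:\pm z_j\ge r'\ell\text{ for all }j\}$. In model $\pm$, the logistic tail bound gives
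$$\int_{\mathcal A_\pm}q_0\le e^nm^{-nr'}=o(p),\qquad\int_{\mathcal A_\pm^c}f_{\pm\mu}^{\otimes n}\le nm^{-(r-r')}. \tag{7}$$
Rejecting on $\mathcal A_\pm$ shows that $R^{\rm BO}\le\{\alpha+o(1)\}s$. For the weak signals,
$$\alpha pf_{\sqrt\ell}^{\otimes n}\le2pe^{n\sqrt\ell}(1-p)q_0=m^{-\beta+o(1)}(1-p)q_0 . \tag{8}$$
By (1) and (8), $R^{\rm BO}\ge\alpha s$. Since $\Lambda=m^{o(1)}$, (8) also shows that $\Pi>1/\Lambda$ implies $(1-p)q_0\le2\Lambda pf_{\pm\mu}^{\otimes n}$. By (7),
$$F_\Lambda\le m\int_{\mathcal A_\pm}q_0+2\Lambda snm^{-(r-r')}=o(s).$$
Thus Assumptions 3.2 and 4.3 hold in both models.

*Every procedure fails in one of them.* Let $M_\pm$ be the number of rejected units in $\mathcal A_\pm$, capped at $s_0$. In model $\pm$, the number of signals in $\mathcal A_\pm$ is binomial with mean $s_0\{1+o(1)\}\to\infty$. The expected number of signals in $\mathcal A_\mp$ is $o(s)$. Counting misses in the first set and false discoveries in the second gives
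$$R_\pm(\psi)\ge s_0-\mathbb E_\pm M_\pm+\delta\,\mathbb E_\pm M_\mp-o(s).$$
Since $0\le M_\pm\le s_0$, the total variation bound shows that their expectations differ by $o(s)$ between the two models. Adding the two inequalities yields
$$R_+(\psi)+R_-(\psi)\ge2\min\{1,\delta\}s_0-o(s).$$
For each $m$, choose the model with the larger risk. Along this sequence,
$$\liminf_{m\to\infty}\frac{R(\psi)}{R^{\rm BO}}\ge\min\{1,\delta\}\,\frac{1-\alpha}{\alpha},$$
which exceeds $M$ when $\alpha$ is small enough. □
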